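# An inverse square root limit on modal decompositions of well-mixed and vehicular networks with generic delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a network with nonidentical coupling delays can be approximated by uncoupled modal equations, each the size of at most $m$ nodes, whose delay distributions have finite total variation. The error is the largest mismatch of the modal spectrum over all frequencies, relative to the coupling strength. For rationally independent delays, and in the limit of large well-mixed networks, the error is at least $1/\sqrt8$ for $m=1$ and at least $1/(2\lceil\sqrt{m+1}\,\rceil)$ in general, however many equations are used. For nearly equal delays a construction attains $1/(2\sqrt{m+1})$ in the same limit. We derive corresponding bounds for connected vehicles on a ring road with long communication range. We also give single-frequency lower bounds for methods that depend continuously on the delays.

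---

Signals between neurons, lasers or communicating vehicles take a different time on every link. Stability analysis of such a network is much easier if it can be replaced by small uncoupled equations, and an approximate replacement would often suffice. Here we ask how small the error of a replacement can be. For large well-mixed networks with rationally independent delays, node-size equations must miss the spectrum at some frequency by about 35% of the coupling strength. Equations the size of $m$ nodes reduce this error no faster than $m^{-1/2}$. Both the percentage and the rate are attained when the delays are nearly equal.

With identical delays, the master stability approach reduces a network to node-size equations [1,2]. Its recent extension to heterogeneous degrees still assumes one delay [3], while simultaneous block diagonalization handles several coupling matrices at the price of larger blocks [4]. Szalai and Orosz [5] treated nonidentical delays by diagonalizing in the Laplace domain. They obtained node-size equations with distributed delays and approximated these by finitely many discrete delays. The approach was later carried over to periodic orbits [6]. That eigenvalues depending on parameters may branch, and so admit no continuous labelling, is classical in control theory [7] and in topology [8]. Exact and approximate diagonalization of normal matrix fields is studied in [9,10]. We know of no earlier result that determines the smallest possible error of a modal approximation, or its dependence on the block size. Our key step is a counting argument: a block that follows one isolated eigenvalue is forced to follow many at once.

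As an application we take the connected vehicle system of [5], with $N$ vehicles that each hear $d$ others on either side. For large $d$ and rationally independent delays, the error stays above a constant until the modal equations are the size of order $N/d$ vehicles. No fixed size therefore suffices for long roads.

Near a uniform equilibrium the network is described by

$$\dot y_i(t)=L\,y_i(t)+R\sum_{j=1}^N a_{ij}\,y_j(t-\tau_{ij}),\tag{1}$$

with $y_i\in\mathbb R^n$ and $\tau_{ij}>0$. We assume that $A=[a_{ij}]$ is nonnegative with unit row and column sums, the coupling strength being absorbed in $R$. The network enters the characteristic equation only through the eigenvalues of $B(s)=[a_{ij}e^{-s\tau_{ij}}]$.

A *modal model of size $m$* is a finite collection of uncoupled equations

$$\dot z_k(t)=(I\otimes L)z_k(t)+\int_{[0,\infty)}\big(\lambda_k(d\xi)\otimes R\big)z_k(t-\xi),\tag{2}$$

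where each $\lambda_k$ is a square matrix, of order at most $m$, of finite complex measures. Every truncated Fourier or Taylor model of [5] has this form with $m=1$. Let $\Lambda_k(s)$ be the Laplace transform of $\lambda_k$. The error of the model is

$$\sup_{\omega\in\mathbb R}\ d_H\Big(\operatorname{sp}B(i\omega),\ \bigcup_k\operatorname{sp}\Lambda_k(i\omega)\Big),\tag{3}$$

where $\operatorname{sp}$ is the spectrum and $d_H$ the Hausdorff distance. This measure ignores eigenvectors and multiplicities; its meaning for stability is established below. Let $\varepsilon_m$ be the infimum of (3) over all models of size $m$.

We call the delays *generic* if the delays of the links are linearly independent over $\mathbb Q$, where an equal pair $\tau_{ij}=\tau_{ji}$ is listed only once. Almost all delay arrays, and almost all symmetric ones, are generic. With $J$ the all-ones matrix and $\|\cdot\|$ the spectral norm, put

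$$\mu=\|A-J/N\|,\qquad \eta=(\mu+1/N)^{1/2}.$$

The network is *well mixed* when $\eta$ is small. All-to-all coupling has $\eta=O(N^{-1/2})$, and nonbipartite Ramanujan graphs of degree $d$ have $\eta=O(d^{-1/4})$. Throughout, $C$ denotes absolute constants, and eigenvalues are counted with algebraic multiplicity.

The main result is the following. *Let $m\ge1$ and $q=\lceil\sqrt{m+1}\,\rceil$. Put $p=m+1$ if $m\le5$ and $p=q^2$ otherwise. For all generic delays,*

$$\varepsilon_m\ \ge\ \frac1{2\sqrt p}-C\eta.\tag{4}$$

*Conversely, there is $\kappa=\kappa(A,m)>0$ such that, whenever $\max\tau_{ij}\le(1+\kappa)\min\tau_{ij}$,*

$$\varepsilon_m\ \le\ \frac1{2\sqrt{m+1}}+4\eta.\tag{5}$$

The leading terms coincide when $m\le5$ or $m+1$ is a square, and otherwise differ by at most $1/(2m+2)$. Delays satisfying the condition for (5) will be called *nearly equal*. Any delays become nearly equal when a long enough common latency is added.

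We prove (4) in four steps. The first step replaces frequencies by phases. For a real array $\theta$ write $B[\theta]=[a_{ij}e^{-i\theta_{ij}}]$. Let $\Theta$ be the set of all arrays, or of all symmetric arrays, with entries in a given interval. A *phase model* of size $m$ and error $\varepsilon$ is a finite family of continuous matrix functions $F_k$, of order at most $m$, with

$$d_H\Big(\operatorname{sp}B[\theta],\ \bigcup_k\operatorname{sp}F_k(\theta)\Big)\le\varepsilon\qquad(\theta\in\Theta).\tag{6}$$

*For generic delays and any $\varepsilon>\varepsilon_m$, such a model exists on the symmetric arrays with entries in $[0,2\pi]$.*

To see this, take a modal model with error below $\varepsilon$. By Wiener's lemma, the Fourier transform of a finite measure without atoms has mean square zero [11]. The nonatomic parts of the $\Lambda_k(i\omega)$ are therefore smaller than any prescribed positive number outside a set of frequencies of density zero. The atomic parts are uniform limits of finite sums. Since spectra are uniformly continuous on bounded sets of matrices, keeping finitely many atoms gives mismatch at most $\varepsilon$ outside a set of density zero.

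Complete the independent link delays to a rational basis $t_1,\dots,t_D$ of the space spanned by them and the retained atom locations. Both $B(i\omega)$ and the truncated transforms are then continuous functions of $(\omega t_1,\dots,\omega t_D)$ on a torus $(\mathbb R/2\pi Q\mathbb Z)^D$, where $Q$ is a common denominator. By the Kronecker–Weyl theorem, this point visits every nonempty open set with positive density. So the mismatch is at most $\varepsilon$ on the whole torus. Substituting $\theta_{ij}$ for the coordinate belonging to $\tau_{ij}$, and zero for the added coordinates, gives (6).

The second step attaches integer counts to a phase model on any $\Theta$. Suppose that the rows and columns of $A$ have Euclidean norm at most $\delta/4$, and that

$$\varepsilon+6\delta<r/2.\tag{7}$$

Call a normal matrix $G$ *attainable* if $\|B[\theta]-G\|\le\delta$ for some $\theta\in\Theta$. Call a nonempty set $S\subset\operatorname{sp}G$ *isolated* if its distance from the rest of $\operatorname{sp}G$ is at least $r$. For such a pair, let $\nu_k(G,S)\le m$ be the number of eigenvalues of $F_k(\theta)$ at distance less than $r/2$ from $S$. *This count does not depend on the choice of $\theta$, and for two such pairs*

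$$\|G-G'\|\le\delta,\quad d_H(S,S')\le\delta\quad\Longrightarrow\quad\nu_k(G,S)=\nu_k(G',S').\tag{8}$$

*Moreover, $\nu_k(G,S)\ge1$ for some $k$.*

Indeed, let $\theta$ and $\theta'$ attain $G$ and $G'$, so that $\|B[\theta']-B[\theta]\|\le3\delta$. Let $\theta^{(l)}$ agree with $\theta'$ on the leading $l\times l$ corner and with $\theta$ elsewhere. Passing to a corner does not increase a norm, so $\|B[\theta^{(l)}]-G\|\le4\delta$. Along the segment from $\theta^{(l-1)}$ to $\theta^{(l)}$ only one row and one column vary, which changes $B$ by at most $\delta$. Thus $\theta$ and $\theta'$ are joined in $\Theta$ by a path on which $\|B-G\|\le5\delta$.

As $G$ is normal, the eigenvalues of $B$ on this path stay within $5\delta$ of $\operatorname{sp}G$. Those of $F_k$ stay within $\varepsilon+5\delta<r/2$ of it, so the number near $S$ is constant. At $\theta'$, an eigenvalue of $F_k$ closer than $r/2$ to $S$ is within $\varepsilon+5\delta$ of $S$, and hence closer than $r/2$ to $S'$. The converse holds in the same way. This proves (8), and taking $(G',S')=(G,S)$ gives independence of $\theta$.

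For the last assertion, follow the spectrum along the segment from $G$ to $B[\theta]$. It stays within $\delta$ of $\operatorname{sp}G$, so $B[\theta]$ has an eigenvalue within $\delta$ of $S$. By (6), some $F_k(\theta)$ has one within $\varepsilon+\delta$ of $S$.

By (8), the counts are constant along continuous paths of such pairs $(G,S)$. If all nonzero eigenvalues of an attainable $G\neq0$ have modulus $r$, they form an isolated set, whose count we denote by $\nu_k(G)$. These counts are additive. *Let $G_1,G_2$ be nonzero Hermitian matrices with orthogonal ranges and spectra in $\{0,\pm r\}$. If $c_1G_1+c_2G_2$ is attainable for all complex $|c_1|,|c_2|\le1$, then*

$$\nu_k(G_1+G_2)=\nu_k(G_1)+\nu_k(G_2).\tag{9}$$

For the proof, rotate $G_1+G_2$ to $G_1+iG_2$ through $G_1+e^{i\phi}G_2$. The nonzero spectrum stays on the circle of radius $r$, so its count is unchanged. It now consists of a real and an imaginary part, each isolated, whose counts add. Along $G_1+itG_2$, $0\le t\le1$, the real part remains isolated, because the imaginary axis is at distance $r$ from $\pm r$. Its count is therefore $\nu_k(G_1)$. Likewise the imaginary part has count $\nu_k(iG_2)$, which equals $\nu_k(G_2)$ by rotation.

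The third step forces many eigenvalues into one block. Let $h$ be a power of two. Take at least two disjoint *clusters* of $\ell$ nodes, each divided into $h$ equal *cells*. Let $\Gamma$ be a connected undirected graph on the clusters, in which every cluster is adjacent to itself and to at most $h$ clusters in all. Let $p_\Gamma$ be the number of ordered adjacent pairs $(X,Y)$, including those with $X=Y$.

Denote by $\mathcal G$ the class of normal matrices $G=G^T$ that are constant on products of cells, vanish outside the products of adjacent clusters, and have entries of modulus at most $r/\ell$. *If every member of $\mathcal G$ is attainable, then every phase model of size $m<p_\Gamma$ has*

$$\varepsilon\ge r/2-6\delta.\tag{10}$$

Suppose instead that (7) holds. Call a vector *flat on $X$* if it vanishes outside $X$, is constant on cells, and has entries $\pm\ell^{-1/2}$ on $X$. For each ordered adjacent pair choose $u_{XY}$ flat on $X$. Using different rows of a Sylvester–Hadamard matrix of order $h$ for different $Y$ makes all these vectors orthonormal. For loops and for edges, respectively, put

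$$G_X=r\,u_{XX}u_{XX}^T,\qquad G_{XY}=r\big(u_{XY}u_{YX}^T+u_{YX}u_{XY}^T\big).$$

This adapts the classical construction of Hadamard matrices from rank-one blocks [12].

These matrices have orthogonal ranges and disjoint supports. Every combination of them with coefficients in the unit disc thus lies in $\mathcal G$. By (9) and induction, the count of their sum $G_\Gamma$ is the sum of their counts. Furthermore,

$$G_{XY}=r\,w_+w_+^T-r\,w_-w_-^T,\qquad w_\pm=(u_{XY}\pm u_{YX})/\sqrt2.$$

Each of these two terms is supported on $(X\cup Y)^2$ and has entries of modulus at most $r/(2\ell)$, so (9) applies again. The minus sign is removed by rotation. Hence $\nu_k(G_\Gamma)$ is a sum of $p_\Gamma$ counts of the form $\nu_k(r\,ww^T)$.

All these counts are equal. If $u$ and $u'$ are flat on distinct adjacent clusters, then $w=u\cos\phi+u'\sin\phi$ gives a path $r\,ww^T$ in $\mathcal G$, on which $w$ passes through $u$, $u'$ and $(u\pm u')/\sqrt2$. Since $\Gamma$ is connected, such paths link all the rank-one matrices involved. For some $k$ their common count is at least one. For that $k$ we get $m\ge\nu_k(G_\Gamma)\ge p_\Gamma$, a contradiction. This proves (10).

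The fourth step shows that a well-mixed network attains the required matrices. We use the fact that a random matrix with at most $P$ rows and columns, whose entries are independent, centred and bounded by $2$, has expected norm at most $C\sqrt P$ [13]. Splitting into triangular parts gives the same bound for symmetric random matrices. Every point of the unit disc is the mean of a random point of the unit circle. So an array with entries in the disc can be *rounded* to the circle with norm error at most $C\sqrt P$, preserving symmetry.

*Partition the nodes into at most $2\eta^{-2}$ cells. If $G=G^T$ is constant on products of cells and $|G_{ij}|\le1/N$, then some symmetric $\theta$ with entries in $[0,2\pi]$ satisfies*

$$\|B[\theta]-G\|\le C\eta.\tag{11}$$

To prove this, refine the cells into $P\le3\eta^{-2}$ pieces of at most $t=\lceil\eta^2N\rceil\le2\eta^2N$ nodes. Round the $P\times P$ array of values of $NG$, and let $Z=[e^{-i\theta_{ij}}]$ be the resulting $N\times N$ matrix. Then

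$$\|Z/N-G\|\le(t/N)\,C\sqrt P\le C\eta.$$

The difference $B[\theta]-Z/N$ is the entrywise product of $A-J/N$ and $Z$. On the rows of one piece it equals $A-J/N$ times a diagonal unitary matrix, so its norm there is at most $\mu$. Its full norm is thus at most $\mu\sqrt P\le\sqrt3\,\eta$, which gives (11).

We can now prove (4). The rows and columns of $A$ have norm at most $(1/N+\mu^2)^{1/2}\le\eta$. Take $\delta=C\eta\ge10\eta$, with $C$ large enough for (11). We may assume $q\eta\le1/8$, since otherwise (4) is trivial.

Let $h$ be the least power of two with $h\ge q$. Take $q$ mutually adjacent clusters of size $\ell=h\lfloor N/(qh)\rfloor$, and put $r=\ell/N\ge1/q-\eta$. With the leftover nodes as one more cell, there are at most $2q^2$ cells, so (11) makes every member of $\mathcal G$ attainable. Here $p_\Gamma=q^2>m$. Letting $\varepsilon$ decrease to $\varepsilon_m$ in (10) gives $\varepsilon_m\ge1/(2q)-C\eta$ for every $m$.

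For $p=m+1\le6$ we use instead

$$H_{jl}=\exp\!\big(i\pi[(j-l)^2+j+l]/p\big),\qquad j,l\in\mathbb Z.$$

The matrix $H=[H_{jl}]_{j,l=1}^p$ is symmetric. It is a Fourier matrix up to diagonal phases, so $H/\sqrt p$ is unitary. Also,

$$H_{j+p,l}=(-1)^{p+1}H_{jl},\qquad H_{j+1,l+1}=e^{2\pi i/p}H_{jl}.\tag{12}$$

Form $M=\lfloor N/(pt)\rfloor$ batches, each consisting of $p$ cells of $t$ nodes, labelled $1,\dots,p$. Let $G^{(0)}$ have entry $H_{jl}/N$ between nodes labelled $j$ and $l$, and zero rows and columns at the leftover nodes. Define $G^{(1)},\dots,G^{(M)}$ by raising the labels of one batch after another by one.

By the first identity in (12), each of these matrices equals $(Mt/N)WHW^T$ for a real $W$ with orthonormal columns. They are therefore normal and share the same $p$ nonzero eigenvalues, of modulus $r=Mt\sqrt p/N\ge p^{-1/2}-\eta$. By the second identity, $G^{(M)}=e^{2\pi i/p}G^{(0)}$, so these eigenvalues form a regular $p$-gon. Its side is $2r\sin(\pi/p)\ge r$, so each vertex $x$ is isolated.

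All these matrices and their unimodular multiples are attainable by (11). Consecutive ones differ only in $pt$ rows and columns, hence by at most $2\sqrt{2pt/N}\le10\eta$ in Frobenius norm. If (7) held, then (8) followed by a rotation would give

$$\nu_k(G^{(0)},\{x\})=\nu_k(G^{(M)},\{x\})=\nu_k(G^{(0)},\{e^{-2\pi i/p}x\}).$$

Some block would then have an eigenvalue near each of the $p>m$ vertices, which is impossible. Thus $\varepsilon\ge r/2-6\delta$, and (4) is proved.

We turn to the upper bound. *The eigenvalues of any $B[\theta]$, ordered so that $|x_1|\ge\dots\ge|x_N|$, satisfy*

$$|x_l|^2\le 1/l+\mu.\tag{13}$$

The proof adapts the tensor-square argument used to compare threshold ranks of graphs and their signings [14,15]. Let $U$ consist of the first $l$ Schur vectors of $B[\theta]$. Multiply its columns by phases to obtain $V$ with $\operatorname{tr}(U^*B[\theta]V)=|x_1|+\dots+|x_l|$. For the rows of these matrices put $w_i=\|U_i\|=\|V_i\|$ and $g_{ij}=|\langle U_i,V_j\rangle|$. Then

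$$\sum_iw_i^2=l,\qquad\sum_jg_{ij}^2=w_i^2,\qquad\sum_ig_{ij}^2=w_j^2.$$

Omitting zero rows, the Cauchy–Schwarz inequality gives

$$l^2|x_l|^2\le\Big(\sum a_{ij}g_{ij}\Big)^2\le\Big(\sum a_{ij}w_iw_j\Big)\Big(\sum a_{ij}\frac{g_{ij}^2}{w_iw_j}\Big).$$

The first factor is at most $l$. In the second, $J/N$ contributes at most $1$, because $2/(w_iw_j)\le w_i^{-2}+w_j^{-2}$. The quotient $g_{ij}^2/(w_iw_j)$ is the inner product of $U_i\otimes\bar U_i/w_i$ and $V_j\otimes\bar V_j/w_j$, whose norms are $w_i$ and $w_j$. So $A-J/N$ contributes at most $\mu l$, and (13) follows.

Now let $m<N$, since otherwise the network is its own modal model. *If $|x_{m+1}|\le\rho$ and $|x_N|\le\sigma$ for all $\theta$, where $\sigma>0$, then for nearly equal delays*

$$\varepsilon_m\le\rho/2+3\sigma.\tag{14}$$

By (13) we may take $\rho=(m+1)^{-1/2}+\eta$ and $\sigma=\eta$, so this implies (5).

To construct the model, let $\psi(x)=x\chi(|x|)$, where $\chi$ is $0$ up to $\rho$, is $1$ from $\rho+\sigma$ on, and is linear in between. Write

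$$\prod_{l=1}^m\big(\zeta-\psi(x_l)\big)=\zeta^m+\sum_{j=1}^mc_j(\theta)\,\zeta^{m-j}.$$

Since $\psi(x_l)=0$ for $l>m$, the $c_j$ are symmetric functions of all the $\psi(x_l)$. They are thus continuous and periodic in the phases $\theta_e$ of the links $e$. Adding $\phi$ to all phases multiplies $c_j$ by $e^{-ij\phi}$. Its Fejér means, which converge uniformly, therefore contain only terms $\exp(-i\sum n_e\theta_e)$ with $\sum n_e=j\ge1$.

Fix Fejér means that move the roots by at most $\sigma$. At $\theta=\omega\tau$ each term represents a discrete delay

$$\sum n_e\tau_e\ge\Big(1-\kappa\sum|n_e|\Big)\min\tau_e,$$

which is positive for small $\kappa$. The companion matrix of the approximating polynomial is thus one equation of the form (2). Add undelayed scalar modes whose constant values $\Lambda_k$ form a $\sigma$-net of the circle of radius $(\rho+\sigma)/2$.

Eigenvalues of modulus at least $\rho+\sigma$ are reproduced within $\sigma$, and the others lie within $(\rho+\sigma)/2+\sigma$ of the net. Conversely, every net point and every $\psi(x_l)$ lies within $(\rho+\sigma)/2$ of an eigenvalue or of zero, and zero lies within $\sigma$ of $x_N$. Adding the displacement of the roots proves (14).

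The error (3) shows up as a wrong prediction of stability. Assume that the kernels of a model are closed under complex conjugation, which can be arranged without increasing its error. *If the error exceeds $\varepsilon$, there are real matrices $L,R$, of some dimension $n$, for which one of (1) and (2) has no characteristic root with $\operatorname{Re}s\ge0$, while the other has one with $\operatorname{Re}s>0$. The instability survives a shift of the modal spectrum by any complex $c$ with $|c|\le\varepsilon$, that is, the replacement of $L$ by $L+cR$.*

Indeed, at some $\omega$ one of the two spectra contains a point $x_*$ farther than $\varepsilon$ from the other spectrum $S$. Runge's theorem gives a polynomial $f(x)=\sum_{j=0}^Df_jx^j$ whose real part is negative on $S$ and positive on the disc $|x-x_*|\le\varepsilon$. Let $L_0+xR_0$ be the matrix of

$$\dot y_0=\sigma_0\sum_{j=0}^Df_jy_j,\qquad \dot y_j=-y_j+xy_{j-1}\quad(1\le j\le D).$$

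Uniformly for bounded $x$, one eigenvalue is $\sigma_0f(x)+O(\sigma_0^2)$ and the others tend to $-1$ as $\sigma_0\to0$. Fix $\sigma_0>0$ so small that this matrix is stable on $S$ and unstable on the disc.

Put $L=i\omega I+\sigma_1L_0$, $R=\sigma_1R_0$ and $s=i\omega+\sigma_1\zeta$. The transforms $B$ and $\Lambda_k$ are bounded and continuous on the closed right half-plane and analytic inside it. Roots with $\operatorname{Re}\zeta\ge0$ thus stay bounded as $\sigma_1\downarrow0$. The rescaled characteristic functions converge locally uniformly there to $\prod_x\det(\zeta I-L_0-xR_0)$, with $x$ running through the respective spectrum at $i\omega$. For small $\sigma_1$, this gives stability of one system. Hurwitz's theorem gives instability of the other, uniformly in $c$ by compactness. Separating real and imaginary parts makes $L,R$ real, retains all these roots, and for $c=0$ adds only their conjugates.

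We now apply the counting argument to connected vehicles. On a ring road with $N>2d$ vehicles, the car-following model of [5] reads

$$\dot v_i(t)=\gamma\big(v_0-v_i(t)\big)+\beta\sum_ja_{ij}V\big(v_j(t-\tau_{ij})-v_i(t)\big),$$

where $V(0)=0$. We take $a_{ij}=1/(2d)$ when the cyclic distance of $i$ and $j$ is between $1$ and $d$, and $a_{ij}=0$ otherwise. Linearization about uniform flow gives (1), and $\varepsilon_m$ depends only on the communication network and its delays. For $N\gg d$ this network is far from well mixed.

*Put $\rho=\sqrt{N/(2d(m+1))}$ and $K=\lceil1/(2\rho)\rceil$. Then*

$$\frac1{4K+8}-\frac C{\sqrt d}\ \le\ \varepsilon_m\ \le\ \frac\rho2+\frac3{\sqrt{2d}},\tag{15}$$

*the lower bound holding for all generic delays and the upper bound for nearly equal delays.*

In particular, the lower bound is $1/12-C/\sqrt d$ as long as $m+1\le2N/d$. In the range $N/d\ll m\ll N$, both bounds are asymptotic to $\sqrt{N/(8dm)}$.

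The upper bound follows from (14) and Schur's inequality $\sum|x_l|^2\le\sum a_{ij}^2=N/(2d)$. For the lower bound we may assume $K\le\sqrt d/5$. Let $h\le4K$ be the least power of two with $h\ge2K+1$, and put

$$\ell=h\Big\lfloor\frac d{h(K+2)}\Big\rfloor,\qquad r=\frac\ell{2d}\ge\frac1{2K+4}-\frac1{\sqrt d}.$$

Place $M=\lfloor N/\ell\rfloor$ consecutive clusters on the ring, leaving a gap shorter than $\ell$. Join clusters whose cyclic indices differ by at most $K$. Vehicles in adjacent clusters are then less than $(K+2)\ell\le d$ apart. Since $M\ge2K+1$ and $M\ge NK/d$,

$$p_\Gamma=(2K+1)M\ge2K^2N/d\ge m+1.$$

It remains to attain every $G\in\mathcal G$. Cut the ring into arcs of lengths between $d$ and $2d$. In the resulting block form, $A$ has at most three nonzero blocks in each block row and column. Round the entries of $2dG$ on the links to the unit circle, separately in each block on or above the diagonal, and extend by symmetry. After division by $2d$, each block has norm error at most $C/\sqrt d$, and the whole matrix at most three times that. Dropping the diagonal of $G$ adds at most $1/(2d)$. The rows and columns of $A$ have norm $(2d)^{-1/2}$, so (10) applies with $\delta=C/\sqrt d$ and proves (15).

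For fixed delays, the frequencies responsible for (4) and (15) may lie far above those to which a vehicle responds. However, an obstruction also appears at any prescribed $\omega>0$ once the delays are allowed to vary. Consider a method whose values $\Lambda_k(i\omega)$ form a fixed finite family of matrices of order at most $m$, depending continuously on the delays. Let each $\tau_{ij}$ range independently over a common interval of length $\Delta$, and let $\varepsilon$ be the largest spectral mismatch at $\omega$ over these delays.

Such a method is a phase model with $\theta=\omega\tau$. *If $\omega\Delta\ge2\pi$, the lower bounds (4) and (15) therefore hold for $\varepsilon$. If $0<\omega\Delta\le2$, then*

$$\varepsilon\ge\frac{\sin(\omega\Delta/2)}{4\lceil\sqrt{m+1}\,\rceil}-C\eta.\tag{16}$$

The last bound is informative for well-mixed networks, such as large groups of vehicles that all hear one another.

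To prove (16), put $\alpha=\omega\Delta/2$ and assume again $q\eta\le1/8$. Multiply $B$ and all blocks by one unimodular constant, so that the available phase factors form an arc with endpoints $i\cos\alpha\pm\sin\alpha$. Let $h$ be the least power of two with $h\ge q$. Form the class $\mathcal G$ on an auxiliary set of $q$ mutually adjacent clusters, with

$$\ell=h\lfloor N/(4qh)\rfloor,\qquad r=2\ell\sin\alpha/N.$$

For $G\in\mathcal G$, with real and imaginary parts taken entrywise, define the $N\times N$ matrix

$$\Phi(G)=\frac{i\cos\alpha}NJ+\left(\frac12\begin{bmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{bmatrix}\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right)\oplus0.$$

It is constant on products of at most $8q^2$ cells, and the entries of $N\Phi(G)$ lie on the chord of the arc. Rounding to the two endpoints in the proof of (11), without imposing symmetry, gives $\|B[\theta]-\Phi(G)\|\le C\eta$.

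The second summand is unitarily equivalent to $G\oplus\bar G\oplus0$ and annihilates $J$ on both sides. Hence $\Phi(G)$ is normal, with spectrum

$$\operatorname{sp}G\cup\overline{\operatorname{sp}G}\cup\{0,i\cos\alpha\}.$$

Also $\cos\alpha\ge2r$, since $q\ge2$ and $\tan\alpha\le2$. Every isolated set $S$ used for (9) and (10) lies on the circle of radius $r$. It is either the whole nonzero spectrum, or lies on one coordinate axis with the remaining spectrum on the other. In both cases $S\cup\bar S$ is isolated in $\operatorname{sp}\Phi(G)$. Those proofs thus apply with $\nu_k(G,S)$ replaced by $\nu_k(\Phi(G),S\cup\bar S)$. They give $\varepsilon\ge r/2-C\eta$, and $r/2\ge\sin\alpha/(4q)-\eta$ yields (16).

For comparison, let $\bar\tau$ be the midpoint of the interval. Then $\|B(i\omega)-e^{-i\omega\bar\tau}J/N\|\le\alpha+\mu$. When $\alpha+\mu<1/2$, the two modes $0$ and $e^{-i\omega\bar\tau}$ therefore have error at most $\alpha+\mu$. So for $\eta\ll\omega\Delta\ll1$, no continuous node-size method improves on this bound, obtained by ignoring the heterogeneity, by more than a factor of about eight.

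To summarize, for generic delays the modal approximation of [5] cannot be made uniformly accurate on large well-mixed networks, or on rings with long communication range, by adding delays or modes. Larger blocks help at best at the rate $m^{-1/2}$, and for nearly equal generic delays we found the asymptotically exact constant. These results leave diagonalization at a single frequency and for given delays intact. They also do not affect the three-vehicle example of [5], whose delays are not generic and whose eigenvalues have no branch point in the closed right half-plane.

Three questions remain open. The exact leading constant is not determined when $m\ge6$ and $m+1$ is not a square. The upper bounds are proved only for nearly equal delays, and causality may force a larger error when the delays are widely spread. Finally, we have not estimated $C$, so numerical bounds for small networks require a separate analysis.

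---

[1] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).

[2] V. Flunkert, S. Yanchuk, T. Dahms, and E. Schöll, Phys. Rev. Lett. **105**, 254101 (2010).

[3] A. E. D. Barioni, A. N. Montanari, and A. E. Motter, arXiv:2608.10076.

[4] Y. Zhang and A. E. Motter, SIAM Rev. **62**, 817 (2020).

[5] R. Szalai and G. Orosz, Phys. Rev. E **88**, 040902(R) (2013), arXiv:1305.6771.

[6] A. Otto, G. Radons, D. Bachrathy, and G. Orosz, Phys. Rev. E **97**, 012311 (2018).

[7] A. G. J. MacFarlane and I. Postlethwaite, Int. J. Control **25**, 81 (1977).

[8] E. A. Gorin and V. Ya. Lin, Math. USSR Sb. **7**, 569 (1969).

[9] K. Grove and G. K. Pedersen, J. Funct. Anal. **59**, 65 (1984).

[10] H. Lin, *Approximately diagonalizing matrices over C(Y)*, arXiv:0909.1598.

[11] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. (Cambridge University Press, 2004), Chap. VI.

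[12] H. Kharaghani, Ars Combin. **19**, 69 (1985).

[13] R. Latała, Proc. Amer. Math. Soc. **133**, 1273 (2005).

[14] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, in Proc. 52nd IEEE FOCS (2011).

[15] P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer, *Faster MAX-CUT on bounded threshold rank graphs*, arXiv:2511.11499.
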